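\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}

\begin{document}
\title{Least Squares over Sparse Binary Vectors. The Sharp Constant and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=X\beta^*+W$, where $X$ is an $n\times p$ standard Gaussian matrix, $W\sim N(0,\sigma^2I_n)$, and $\beta^*$ is binary with $k\le p/2$ ones. Gamarnik and Zadik estimated the minimum $\phi_2$ of $n^{-1/2}\|Y-X\beta\|_2$ over $k$-sparse binary $\beta$ up to a constant factor, for $k\log k\lesssim n\le ck\log p$. We find the constant and remove almost all restrictions on $n$ and $k$.
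\begin{enumerate}
\item[(a)] We give a formula for $\phi_2$, exact up to a factor $1+o(1)$, whenever $\min(n,k)=o(p)$, $n\gg\log(k+1)$ and $\sigma^2=O(k)$. Linear sparsity is included.
\item[(b)] Under a mild admissibility condition, we determine the minimum at each prescribed overlap with $\beta^*$ up to a constant factor, for all $n,k,p$. Outside two proportional windows its sharp asymptotics are given by a convex program over $3\times3$ matrices. Inside the windows we prove that this formula fails.
\item[(c)] The results rest on a hitting theorem. Outside the proportional regime, subset sums of Gaussian vectors fall in an \emph{arbitrary} Borel subset of a ball of radius $O(\sqrt n)$ as often as independent vectors would, up to a factor $e^{o(n)}$.
\end{enumerate}
\end{abstract}

\section{Introduction}

The subject of this paper is the optimal value of binary least squares in the model
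\[
Y=X\beta^*+W .
\]
The design $X\in\R^{n\times p}$ has independent $N(0,1)$ entries, the noise $W\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\beta^*\in\{0,1\}^p$ has exactly $k$ ones. Maximum likelihood estimation is the problem
\[
(\Phi_2)\qquad \phi_2=\min\big\{n^{-1/2}\|Y-X\beta\|_2:\ \beta\in\{0,1\}^p,\ \|\beta\|_0=k\big\}.
\]
We write $\phi_2(\ell)$ for the minimum under the extra constraint $\|\beta-\beta^*\|_0=2\ell$. The profile $\ell\mapsto\phi_2(\ell)$ governs both the accuracy of the estimator and the geometry of the nearly optimal solutions.

The main theorem of Gamarnik and Zadik \cite[Theorem 2.1]{GZ17} (see also \cite{GZ22}) compares $\phi_2(\ell)$ with $\sqrt{2\ell+\sigma^2}\,p^{-\ell/n}$. If $k\log k\le Cn$, this quantity is a lower bound up to the factor $e^{-3/2}$. If also $\sigma^2\le2k$ and $n\le k\log p/(3\log D_0)$ for a large constant $D_0$, then at $\ell=k$ it is an upper bound up to the factor $D_0$, and at least $D_0^{n/3}$ vectors attain that bound. These hypotheses confine $k$ to a small power of $p$. No upper bound is given for $0<\ell<k$, and larger $n$ of order $k\log p$ is left as an open problem.

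Chen, Sheehan and Zadik \cite{CSZ24} carried the underlying second moment calculation to $k=o(p^{1/3})$ and $n=o(k\log(p/k))$, in order to prove lower bounds for Markov chains. Reeves, Xu and Zadik \cite{RXZ19} located the all-or-nothing recovery threshold for $k\le p^{1/2-\delta}$. Sharp constants are known in two related problems without a planted vector. Venkataramanan and Tatikonda \cite{VT17} obtained the optimal distortion of sparse regression codes at a fixed rate, when the section size is a large enough power of the number of sections. Turner, Meka and Rigollet \cite{TMR20} obtained the discrepancy of a Gaussian matrix with $n=o(p)$, where the target is the origin.

\subsection*{Results}
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} gives matching bounds on $\phi_2(\ell)$ with no relation imposed between $n$, $k$ and $p$. It identifies a deterministic $\Gamma_\ell$ with $\phi_2(\ell)=(1+o(1))\Gamma_\ell$, except when $n$, $\ell$ and $m-\ell$ are all of order $m$, for $m=k$ or $m=p-k$. It also shows that both exceptions are necessary. For $k=o(p)$ the whole range $n\asymp k\log p$ lies outside these windows.
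\item[(b)] Theorem~\ref{thm:value} evaluates $\phi_2$. For example, if $\sigma^2=o(k)$ and $\log(k+1)\ll n\ll k\log(p/k)$, then for every $k\le p/2$,
\[
\phi_2=(1+o(1))\min\Big\{\sigma,\ \sqrt{k(1-k/p)}\,\tbinom pk^{-1/n}\Big\}.
\]
The second term is exponentially small in $n^{-1}\log\binom pk$. Finding its constant requires control of entropies to within $o(n)$, which can be far smaller than $k$.
\item[(c)] For $n\ll k\log(p/k)$, Proposition~\ref{prop:count} shows that at $\ell=k$ there are $D^{n+o(n)}$ vectors within a factor $D$ of the optimum, for every $D>1$.
\end{enumerate}

\subsection{On the Assumptions}
The restriction $k\le p/2$ costs nothing, since $\beta$ can be replaced by $\mathbf 1-\beta$. The admissibility condition of Section~\ref{sec:results} plays the role of the condition $\sigma^2\le2k$ in \cite{GZ17}. The proofs use the Gaussian law of $X$ in an essential way. Inside the two proportional windows we obtain the order of $\phi_2(\ell)$, but not its constant.

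\subsection{Methods}
The main tool is Neeman's multivariate form \cite{Nee14} of Borell's noise stability theorem \cite{Bor85}. It implies that, among sets of a given Gaussian measure, a half-space is the one most likely to be missed by nonnegatively correlated Gaussian vectors. When $n$ is comparable to the entropy, this reduces our problem to a scalar maximum. For smaller $n$ that reduction loses too much. We then apply it only to sparse subfamilies, and finish with a small reserve of fresh columns, as in the sprinkling method for random graphs.

The resulting hitting theorem holds for arbitrary sets. It therefore lets us replace the subset sums inside and outside the support of $\beta^*$, one family at a time, by independent vectors. What remains is a variational problem with one entropy constraint for each set of families. Constraints of this form come from the nonhierarchical random energy model of Bolthausen and Kistler \cite{BK06}; see also \cite{KS21}.

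\paragraph{Organization}
Section~\ref{sec:results} states the results. Section~\ref{sec:noise} proves the hitting theorem. Section~\ref{sec:proof} treats $\phi_2(\ell)$, and Section~\ref{sec:phi} treats $\phi_2$ and the number of solutions. Section~\ref{sec:open} lists open questions.

\section{Model and the Main Results}\label{sec:results}

Let $1\le k\le p/2$, $\sigma>0$ and $0\le\ell\le k$. Put $m_1=k$, $m_2=p-k$, and for $j=1,2$ put
\[
h_j=\frac1n\log\binom{m_j}{\ell},\qquad b_j=\ell\Big(1-\frac{\ell}{m_j}\Big),\qquad
a=\sigma^2+\frac{\ell^2}{m_1}+\frac{\ell^2}{m_2}.
\]
Let $h=(h_1,h_2)$ and $w=(w_0,w_1,w_2)=(\sqrt a,\sqrt{b_1},\sqrt{b_2})$, so that $\|w\|^2=2\ell+\sigma^2$. For a positive definite matrix $\Sigma$, the relative entropy of $N(0,\Sigma)$ with respect to $N(0,I)$ is
\[
\D(\Sigma)=\tfrac12\big(\tr(\Sigma-I)-\log\det\Sigma\big).
\]
We index $3\times3$ matrices by $\{0,1,2\}$. For $J\subseteq\{1,2\}$, let $\Sigma_J$ be the principal submatrix on $\{0\}\cup J$, and let $h_J=\sum_{j\in J}h_j$. Define
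\begin{equation}\label{eq:V}
\Gamma_\ell^2=V(h)=\min\big\{w^T\Sigma w:\ \Sigma\succ0,\ \Sigma_{00}=1,\ \D(\Sigma_J)\le h_J\text{ for all }\emptyset\ne J\subseteq\{1,2\}\big\}.
\end{equation}
This is a convex program with a compact feasible set. The proportional windows are described by
\[
\Delta(n,m,\ell)=\min\Big\{\frac\ell m,\ 1-\frac\ell m,\ \frac nm,\ \frac mn\Big\},\qquad
\Delta_\ell=\max_{j=1,2}\Delta(n,m_j,\ell).
\]
We call $\ell$ \emph{$K$-admissible} if $a\le Kb_2$ or $h_2\le K$. When $k\le p/3$ we have $b_2\ge\ell/2$, so $\sigma^2\le K\ell$ implies $(2K+4)$-admissibility.

An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-cn}$. Here $c,C>0$ depend only on the constants $K,\epsilon,\eta$ that appear in the statement.

\begin{theorem}\label{thm:main}
Let $K\ge1$ and let $\ell$ be $K$-admissible.
\begin{enumerate}
\item[(a)] There is a constant $C_K$ such that w.o.p.
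\[
C_K^{-1}\le\frac{\phi_2(\ell)}{\sqrt{2\ell+\sigma^2}\,\big[\binom k\ell\binom{p-k}{\ell}\big]^{-1/n}}\le C_K .
\]
\item[(b)] For every $\epsilon>0$, w.o.p.\ $\phi_2(\ell)\ge(1-\epsilon)\Gamma_\ell$. There is $\eta=\eta(K,\epsilon)>0$ such that, if $\Delta_\ell\le\eta$, then w.o.p.\ $\phi_2(\ell)\le(1+\epsilon)\Gamma_\ell$.
\item[(c)] For every $\eta>0$ there is $\epsilon=\epsilon(K,\eta)>0$ such that, if $\Delta_\ell\ge\eta$ and $\sigma^2\le K\ell$, then w.o.p.\ $\phi_2(\ell)\ge(1+\epsilon)\Gamma_\ell$.
\end{enumerate}
\end{theorem}

Thus, for $n\to\infty$, $k\le p/3$ and $\sigma^2=O(\ell)$, the ratio $\phi_2(\ell)/\Gamma_\ell$ tends to one in probability \emph{if and only if} $\Delta_\ell\to0$.

The program is often explicit. For $A\ge0$, $B>0$ and $t\ge0$, let $v\in(0,1]$ be the unique root of the equation below, and set
\begin{equation}\label{eq:Q}
Q(A,B,t)=Bv+Av^2,\qquad\text{where}\quad \frac AB(1-v)^2+v-1-\log v=2t .
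\end{equation}
Set also $Q(A,0,0)=A$. It follows from \eqref{eq:Q} that
\begin{equation}\label{eq:Qlarge}
Q(A,B,t)\sim B\,e^{A/B-1-2t}\qquad\text{as $t\to\infty$ with $A/B$ bounded.}
\end{equation}
Lemma~\ref{lem:Q} shows that $V(0,t)=Q(a+b_1,b_2,t)$.

\begin{coro}
Suppose $k=o(p)$, $n/\log(k+1)\to\infty$, $\sigma^2\log p=O(n)$, and $n/k$ tends to $0$ or to $\infty$. Then
$\max_{0\le\ell\le k}|\phi_2(\ell)/\Gamma_\ell-1|\to0$ in probability. If $n/k\to\infty$, then $\Gamma_\ell^2$ may be replaced by $Q(a+b_1,b_2,h_2)$.
\end{coro}
\begin{proof}
Every $\ell$ is admissible with a common $K$, because either $\ell\ge\sigma^2$ or $h_2\le\sigma^2\log p/n$. Also $\max_\ell\Delta_\ell\to0$. Apply Theorem~\ref{thm:main}(b) and a union bound. The last claim follows from $h_1\le k/n$ and Lemma~\ref{lem:V}(b).
\end{proof}

\begin{theorem}\label{thm:value}
Suppose $\min(n,k)=o(p)$, $n/\log(k+1)\to\infty$ and $\sigma^2=O(k)$. Let
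\[
\bar b=k\Big(1-\frac kp\Big),\qquad \bar h=\frac1n\log\binom pk,\qquad \Lambda^2=Q(\bar b+\sigma^2,\bar b,\bar h).
\]
Then $\phi_2/\min\{\sigma,\Lambda\}\to1$ in probability. If $\bar h\to\infty$, then $\Lambda\sim\sqrt{\bar b}\,e^{\sigma^2/(2\bar b)}\binom pk^{-1/n}$.
\end{theorem}

The two terms are equal at $n=2\log\binom pk/\log(1+\bar b/\sigma^2)$, where $v=\sigma^2/(\bar b+\sigma^2)$. For $k=o(p)$ this agrees asymptotically with the threshold of \cite{RXZ19}.

\begin{proposition}\label{prop:count}
Suppose $k\le p/3$, $\sigma^2=O(k)$, $n\to\infty$ and $n=o(k\log(p/k))$. Fix $D>1$. With probability tending to one, the number of $k$-sparse binary $\beta$ with $\|\beta-\beta^*\|_0=2k$ and $n^{-1/2}\|Y-X\beta\|_2\le D\Gamma_k$ is $D^{n+o(n)}$.
\end{proposition}

\section{The Pure Noise Model}\label{sec:noise}

In this section there is no planted vector. The matrix $X$ is $n\times m$ with independent $N(0,1)$ entries, and $1\le\ell\le m-1$. Put
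\[
\kappa=\ell/m,\qquad b=\ell(1-\kappa),\qquad N=\tbinom m\ell,\qquad H=\log N .
\]
For an $\ell$-subset $S$ of $[m]$, let $u_S=(\mathbf 1_S-\kappa\mathbf 1)/\sqrt b$ and $G_S=Xu_S$. Each $G_S$ has the standard Gaussian law $\gamma$. The vectors $G_S$ and $G_T$ have correlation
\[
\rho(S,T)=\langle u_S,u_T\rangle=\frac{|S\cap T|-\kappa\ell}{b}=1-\frac{|S\setminus T|}{b}.
\]
Let $Z(A)=\#\{S:G_S\in A\}$, and let $\mathbb B_K$ be the centered ball of radius $K\sqrt n$ in $\R^n$.

\begin{theorem}\label{thm:hit}
For every $K\ge1$ and $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. If $\Delta(n,m,\ell)\le\eta$ and $A\subseteq\mathbb B_K$ is a Borel set with $N\gamma(A)\ge e^{\epsilon n}$, then w.o.p.
\[
e^{-\epsilon n}N\gamma(A)\le Z(A)\le e^{\epsilon n}N\gamma(A).
\]
\end{theorem}

Since $u_{S^c}=-u_S$, we may assume $\kappa\le1/2$ when proving this theorem and Lemmas~\ref{lem:avg} and~\ref{lem:var}. In that case
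\begin{equation}\label{eq:H}
\ell/2\le b\le\ell,\qquad \ell\log(1/\kappa)\le H\le\ell\log(e/\kappa)\le3\ell\log(1/\kappa).
\end{equation}

\subsection{Preliminaries}

\begin{lemma}\label{lem:comb}
Let $\kappa\le1/2$ and fix $S$. The following hold with absolute constants.
\begin{enumerate}
\item[(i)] For uniform $T$, the variable $\rho=\rho(S,T)$ satisfies $\E\rho^2=1/(m-1)$ and $\E e^{t\rho}\le e^{Ct^2/H}$ for all $t\in\R$. Hence $\pr(|\rho|\ge\theta)\le2e^{-c\theta^2H}$.
\item[(ii)] For $0<\zeta\le1$, at most $e^{C\sqrt\zeta H}$ sets $T$ satisfy $|S\setminus T|\le\zeta\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first identity is the hypergeometric variance. A Bernoulli$(\kappa)$ variable $B$ satisfies $\E\exp(B^2\log(1/\kappa))\le2$. It is therefore sub-Gaussian, with $\E e^{t(B-\kappa)}\le\exp(Ct^2/\log(1/\kappa))$. By \cite[Theorem 4]{Hoe63}, the moment generating function of $|S\cap T|$ is at most that of a Binomial$(\ell,\kappa)$ variable. Now \eqref{eq:H} gives (i).

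For (ii), use $\sum_{i\le x}\binom Mi\le(eM/x)^x$ for $0<x\le M$. The logarithm of the count is at most $\zeta\ell\,[\log(e/\zeta)+\log(e/(\kappa\zeta))]\le C\sqrt\zeta H$.
\end{proof}

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. The next statement is the main theorem of \cite{Nee14}, applied with every set equal to the complement of $A$.

\begin{theorem}[Neeman]\label{thm:neeman}
Let $G_1,\dots,G_M$ be jointly Gaussian standard vectors in $\R^d$ with $\E G_iG_j^T=r_{ij}I_d$ and $r_{ij}\ge0$ for all $i,j$. Let $\xi\sim N(0,(r_{ij}))$ in $\R^M$. If $A\subseteq\R^d$ is Borel and $\gamma(A)\ge\bar\Phi(t)$, then
\[
\pr(G_i\notin A\text{ for all }i)\le\pr\big(\max_i\xi_i\le t\big).
\]
\end{theorem}

\subsection{Roadmap of the proof}
If $n\asymp H$, the hypothesis forces $\kappa$ to be small, and Theorem~\ref{thm:neeman} applies after a change of measure. If $n\ll H$ and $n=O(\log m)$, a variance bound suffices. In the remaining case we set aside a block of columns that carries entropy of order $\epsilon n$. The other columns determine the set $U$ of contributions from this block that would complete a hit. An averaging bound and the variance bound show that $U$ has large measure. The averaging bound, used a second time, shows that the block hits $U$.

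\subsection{Averaging and second moment bounds}
For $\omega\in[0,1]$, write $G_S^\omega=\sqrt\omega\,g+\sqrt{1-\omega}\,G_S$, where $g\sim\gamma$ is independent of $X$.

\begin{lemma}\label{lem:avg}
There are absolute constants $\theta_0,c_0\in(0,1)$ and $C_0$ such that the following holds. Let $1/b\le\theta\le\theta_0$, $0\le\omega\le\theta$ and $0<x\le c_0\theta^2H$. Let $F\ge0$ be a bounded Borel function with $F\le e^x\int F\,d\gamma$. Then, with probability at least $1-4e^{-\theta x}$,
\[
\frac1N\sum_SF(G^\omega_S)\ge e^{-C_0\theta x}\int F\,d\gamma .
\]
\end{lemma}
\begin{proof}
We may assume $\int F\,d\gamma=1$ and $\theta x\ge1$. Define $t\in[0,\sqrt{2x}]$ by $\bar\Phi(t)=e^{-x}$, and let $t'=(t+\theta\sqrt{8x})/\sqrt{1-4\theta}$. Then $t'-t\le C\theta\sqrt x$. The normal hazard rate at $s\ge0$ is at most $s+1$, so $\bar\Phi(t')\ge e^{-x-C_1\theta x}$ for an absolute $C_1$. Put $M=\lceil e^{x+(C_1+1)\theta x}\rceil$. For small $\theta_0$ we have $M\le e^{2x}$.

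We first construct $M$ sets with small nonnegative correlations. Let $j=\lceil\theta\ell\rceil\le2\theta\ell$. For sets $S,T$ that contain $[j]$,
\[
\rho(S,T)=\rho_0+(1-\rho_0)\rho',\qquad \rho_0=\frac{j(m-\ell)}{\ell(m-j)}\in[\theta/2,2\theta].
\]
Here $\rho'$ is the correlation of $S\setminus[j]$ and $T\setminus[j]$ in the model with parameters $(m-j,\ell-j)$. The entropy of that model is at least $H/6$. Draw $M$ such sets independently and uniformly. By Lemma~\ref{lem:comb}(i), some pair has $|\rho'|>\theta/2$ with probability at most $e^{4x-c\theta^2H}$, which is less than one for small $c_0$. So there is a deterministic family for which the vectors $G^\omega_S$ have pairwise correlations in $[0,4\theta]$. Let $S_1,\dots,S_M$ be its image under an independent uniform permutation of $[m]$. The correlations are unchanged, and each $S_i$ is uniform.

As in \cite{MN15}, we turn the function into a set by adding a dimension. Append an independent Gaussian row to $(X,g)$, and let
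\[
A=\{(y,s)\in\R^{n+1}:\Phi(s)\le e^{-x}F(y)\},\qquad\text{so that }\gamma(A)=e^{-x}.
\]
Let $z_0,\dots,z_M$ be independent standard normal variables. By Theorem~\ref{thm:neeman} and Slepian's inequality, the probability that all $M$ extended vectors miss $A$ is at most
\[
\pr\Big(\sqrt{4\theta}\,z_0+\sqrt{1-4\theta}\max_{i\ge1}z_i\le t\Big)\le\pr\big(z_0<-\sqrt{2\theta x}\big)+e^{-M\bar\Phi(t')}\le2e^{-\theta x}.
\]
Condition on the original $(X,g)$. By Markov's inequality, with probability at least $1-4e^{-\theta x}$ the conditional probability of a hit is at least $1/2$. By the union bound, that conditional probability is at most $Me^{-x}N^{-1}\sum_SF(G^\omega_S)$. The average is therefore at least $e^x/(2M)\ge e^{-C_0\theta x}$.
\end{proof}

\begin{lemma}\label{lem:var}
For $K\ge1$ and $\delta>0$ there are $\eta_0,C>0$ such that the following holds. Let $n\le\eta_0H$ and $0\le\omega\le\eta_0$. Let $A\subseteq\mathbb B_K$ be Borel and put $\lambda=N\gamma(A)$. Then
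\[
\Var\#\{S:G^\omega_S\in A\}\le Ce^{\delta n}\big(\lambda+(\omega+m^{-1/2}+e^{-n})\lambda^2\big).
\]
\end{lemma}
\begin{proof}
The pair $G_S^\omega,G_T^\omega$ has correlation $r=\omega+(1-\omega)\rho$. For $|r|<1$ and $y,z\in\mathbb B_K$, its density with respect to $\gamma\otimes\gamma$ is
\begin{equation}\label{eq:mehler}
(1-r^2)^{-n/2}\exp\Big(\frac{2r\langle y,z\rangle-r^2(\|y\|^2+\|z\|^2)}{2(1-r^2)}\Big)\le(1-r^2)^{-n/2}e^{|r|K^2n}.
\end{equation}
Let $\zeta=(n/H)^4$. We split the sum of covariances into three parts, taking $\eta_0$ small in each.

If $|\rho|\le1/4$, then $|r|\le1/2$ and \eqref{eq:mehler} is at most $e^{K'n|r|}$, where $K'=K^2+1$. By $e^s-1\le se^s$, Cauchy--Schwarz and Lemma~\ref{lem:comb}(i), these pairs contribute at most
\[
\lambda^2K'n\,(\E r^2)^{1/2}\big(\E e^{2K'n|r|}\big)^{1/2}\le C\lambda^2n(\omega+m^{-1/2})e^{K'n\omega+CK'^2n^2/H}\le C\lambda^2(\omega+m^{-1/2})e^{\delta n}.
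\]

The pairs with $1/4<|\rho|\le1-\zeta$ have $1-r^2\ge\zeta/2$. They contribute at most $2\lambda^2e^{-cH}(2/\zeta)^{n/2}e^{K^2n}\le\lambda^2e^{-n}$.

Finally, for fixed $S$, Lemma~\ref{lem:comb}(ii) bounds the number of $T$ with $\rho>1-\zeta$ by $e^{Cn^2/H}$. A bound of the same form holds for $\rho<-1+\zeta$, since any two such sets $T$ have correlation at least $1-4\zeta$. Each covariance is at most $\gamma(A)$, so these pairs contribute at most $2\lambda e^{\delta n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hit}}
The upper bound is Markov's inequality. For the lower bound it is enough to show, for every $\epsilon$, that $Z(A)\ge1$ w.o.p. Indeed, cut $A$ into $\lfloor N\gamma(A)e^{-\epsilon n/2}\rfloor$ pieces of equal measure and apply that statement with $\epsilon/2$. By Markov's inequality, w.o.p.\ at least half of the pieces are hit. Bounded values of $n$ are absorbed in the constants.

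We choose $L$ large, then $\eta_1$ small, then $\eta$ small, all in terms of $K$ and $\epsilon$. Note that $m\ge H\ge\epsilon n$.

\medskip\noindent\textbf{Case 1:} $n>\eta_1H$.
Take $\eta<\epsilon$. Then $\Delta\le\eta$ means that $\kappa\le\eta$ or $n\le\eta m$. In the second case $\kappa\log2\le H/m\le\eta/\eta_1$. So $\kappa$ is as small as we wish.

Let $\alpha=\epsilon\eta_1/8$, $\theta=\alpha^2\epsilon/2$ and $M=\lfloor\theta/\kappa\rfloor$. Split the first $\ell M\le\theta m$ columns into $\ell$ groups of size $M$. We use only sets $S$ with one element in each group. Let $\tilde X_i$ be column $i$ minus the mean of all $m$ columns. Then $G_S\in A$ if and only if $\ell^{-1/2}\sum_{i\in S}\tilde X_i\in A'=\sqrt{1-\kappa}\,A$. With $t=(1-2\alpha)\sqrt{2H}$,
\[
\gamma(A')\ge(1-\kappa)^{n/2}\gamma(A)\ge e^{-H+\epsilon n/2}\ge\bar\Phi(t).
\]
Each row of $(\tilde X_i)_{i\le\ell M}$ has covariance $I-m^{-1}\mathbf 1\mathbf 1^T$. This matrix has one eigenvalue in $[1-\theta,1]$, and all the others equal $1$. So the law of these columns has density at most $(1-\theta)^{-n/2}\le e^{\theta n}$ with respect to independent standard columns.

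For independent columns the correlations are nonnegative, and Theorem~\ref{thm:neeman} applies. The scalar maximum is $\ell^{-1/2}$ times a sum of $\ell$ maxima of $M$ standard normals. It is a $1$-Lipschitz function of these normals. As $\kappa\to0$, its mean is $(1-o(1))\sqrt{2\ell\log M}\ge(1-\alpha)\sqrt{2H}$. Gaussian concentration gives
$\pr(Z(A)=0)\le e^{\theta n-\alpha^2H}\le e^{-\theta n}$.

\medskip\noindent\textbf{Case 2:} $n\le\eta_1H$ and $n\le L\log m$.
Use Lemma~\ref{lem:var} with $\omega=0$ and $\delta=\min\{\epsilon/2,1/(4L)\}$. By Chebyshev's inequality,
\[
\pr(Z(A)=0)\le Ce^{\delta n}\big(e^{-\epsilon n}+e^{-n/(2L)}+e^{-n}\big)\le Ce^{-\delta n}.
\]

\medskip\noindent\textbf{Case 3:} $L\log m<n\le\eta_1H$.
Let $c_1$ be a small absolute constant, and set
\[
\ell''=\lceil c_1\epsilon n\ell/H\rceil,\quad m''=\lceil\ell''/\kappa\rceil,\quad \ell'=\ell-\ell'',\quad m'=m-m''.
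\]
Split the columns into a large block of size $m'$ and a small block of size $m''$. We use only sets $S=S'\cup S''$ with $\ell'$ and $\ell''$ elements in the two blocks. Primes and double primes refer to the corresponding models.

Choose $L$ with $c_1\epsilon L\ge2/\theta_0$. Since $H\le\ell\log m$, we have $2/\theta_0\le\ell''\le2c_1\epsilon n\ell/H\le\ell/8$ and $m''\le2\ell''/\kappa\le m/4$. Consequently
\[
b'\ge\ell/4,\qquad b''\ge\ell''/2\ge1/\theta_0,\qquad H''\ge\ell''\log(1/\kappa)\ge c_1\epsilon n/3 .
\]
The ratio $N'/N$ is the probability that a uniform $S$ meets the small block in a given $\ell''$-set. It is at least $(\kappa/2)^{\ell''}(1-4\kappa/3)^{m''}$. Hence $H-H'\le C\ell''H/\ell\le\epsilon n$, which fixes $c_1$. In particular $N'\gamma(A)\ge1$. After shrinking $A$ we may assume $N'\gamma(A)=1$.

There is an orthogonal decomposition $\sqrt b\,u_S=\sqrt{b'}\,u_{S'}+\sqrt{b''}\,u_{S''}+z$. The vector $z$ is constant on each block and does not depend on $S$, and $\|z\|^2=(\ell''-\kappa m'')^2(1/m'+1/m'')\le1$. Therefore
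\[
G_S=\sqrt{1-\omega}\,G_{S'}+\sqrt\omega\,G^{\omega''}_{S''},\qquad
\omega=\frac{b''+\|z\|^2}{b}\asymp\frac{\epsilon n}{H},\qquad \omega''\le\frac1{b''}\le\theta_0,
\]
where the two families on the right are independent. Define
\[
U=\{y:\ \sqrt{1-\omega}\,G_{S'}+\sqrt\omega\,y\in A\text{ for some }S'\},
\]
and define $\delta$ by $(2C_0+2)\delta=c_0\theta_0^2c_1\epsilon/3$. We claim that w.o.p.
\begin{equation}\label{eq:U}
\gamma(U)\ge e^{-(2C_0+2)\delta n}.
\end{equation}

Let $Z'=\#\{S':\sqrt{1-\omega}\,G_{S'}+\sqrt\omega\,g\in A\}$ for an independent $g\sim\gamma$, and let $\E_g$ average over $g$ only. Then $\E_gZ'=\sum_{S'}F(G_{S'})$, where
\[
F(y)=\pr(\sqrt{1-\omega}\,y+\sqrt\omega\,g\in A)\le(2\pi\omega)^{-n/2}\mathrm{vol}(A)\le e^x\gamma(A),\qquad x=\frac n2\Big(K^2+\log\frac1\omega\Big).
\]
Also $\int F\,d\gamma=\gamma(A)$. Put $\theta=\delta n/x$ and $R=H/n\ge1/\eta_1$. Both $x/n$ and $1/\theta$ are of order $\log R$, while $H'\ge Rn/2$ and $b'\ge R/4$. So for small $\eta_1$, Lemma~\ref{lem:avg} applies to the family $(G_{S'})$. It gives $\E_gZ'\ge e^{-C_0\delta n}$ w.o.p.

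Lemma~\ref{lem:var} gives $\E Z'^2\le Ce^{\delta n}$, so $\E_gZ'^2\le e^{2\delta n}$ w.o.p. Since $\gamma(U)\ge(\E_gZ')^2/\E_gZ'^2$, the claim follows.

Finally, condition on a family $(G_{S'})$ that satisfies \eqref{eq:U}. Apply Lemma~\ref{lem:avg} to the small block, with $F=\mathbf 1_U$, $\theta=\theta_0$ and $x=(2C_0+2)\delta n\le c_0\theta_0^2H''$. W.o.p.\ some $G^{\omega''}_{S''}$ lies in $U$, and then $Z(A)\ge1$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

A feasible $\beta$ is obtained from $\beta^*$ by removing an $\ell$-set $S_1$ from its support and adding an $\ell$-set $S_2$ from outside it. Separating the mean column of each of the two groups gives
\begin{equation}\label{eq:dec}
Y-X\beta=w_0g_0+w_1G^{(1)}_{S_1}+w_2G^{(2)}_{S_2}.
\end{equation}
Here $g_0\sim\gamma$, the family $G^{(j)}$ is that of Section~\ref{sec:noise} with $m=m_j$, and the three objects are independent. If $b_j=0$, we let $G^{(j)}$ be a single auxiliary standard Gaussian vector.

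Besides admissibility, we use three relations between the parameters:
\begin{equation}\label{eq:rel}
w_1\le w_2,\qquad h_1\le h_2,\qquad h_1w_2\le Ch_2w_1 .
\end{equation}
The first two follow from $m_1\le m_2$. The third is trivial if $\ell\in\{0,k\}$. Otherwise let $i_j=\min(\ell,m_j-\ell)\in[b_j,2b_j]$ and $\zeta=i_1/i_2\le1$. Then $nh_1\le\zeta i_2\log(em_2/(\zeta i_2))\le C\sqrt\zeta\,nh_2$ by \eqref{eq:H}.

\subsection{The convex program}
We regard $V$ as a function on $[0,\infty)^2$, with $w$ fixed. It is convex and nonincreasing. Given $\delta>0$, put $h_j^+=h_j+\delta$ and $h^-_j=\max(h_j-\delta,0)$.

\begin{lemma}\label{lem:V}
Assume \eqref{eq:rel}, and assume $w_0^2\le Kw_2^2$ or $h_2\le K$.
\begin{enumerate}
\item[(a)] If $h'\ge0$ and $\|h'-h\|_\infty\le2$, then $V(h')\asymp\|w\|^2e^{-2(h_1+h_2)}$. Every minimizer has its eigenvalues in $[cV(h')/\|w\|^2,\,C]$. The constants depend only on $K$.
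\item[(b)] For every $\epsilon>0$ there is $\delta=\delta(K,\epsilon)\in(0,1)$ with $V(h^-)\le(1+\epsilon)V(h^+)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We view $\Sigma$ as the covariance of a Gaussian vector $(U_0,U_1,U_2)$. We have $\D(\Sigma_J)\le\D(\Sigma)$, and
\begin{equation}\label{eq:chain}
\D(\Sigma)=\D(\Sigma_{\{1\}})+\tfrac12\big(\E U_2^2-1-\log\Var(U_2\mid U_0,U_1)\big).
\end{equation}
Also $\D(\Sigma)=\sum_id(s_i)$, where $s_1\le s_2\le s_3$ are the eigenvalues and $d(s)=(s-1-\log s)/2\ge0$.

(a) Feasibility gives $s_1\ge e^{-1-2(h_1'+h_2')}$, which proves the lower bound on $V(h')$. If $h_2$ is bounded in terms of $K$, then $\Sigma=I$ proves the upper bound. So let $h_2$ be large, in which case $w_0^2\le Kw_2^2$. Take independent standard normals $U_0,U_1,\xi$ and $r\in(0,1]$, and set $U_2=r\xi-(w_0U_0+w_1U_1)/w_2$. The objective equals $w_2^2r^2$, and
\[
\D(\Sigma_{\{1\}})=0,\qquad \D(\Sigma)\le K+\log(1/r),\qquad \D(\Sigma_{\{2\}})\le K+\log(w_2/w_1).
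\]
If $w_1/w_2\ge e^{-h_2/2}$, then $r=e^{K-h_1'-h_2'}$ is feasible. Otherwise $h_1\le C$ by \eqref{eq:rel}, and we take $r=e^{K-h_2'}$. This proves the upper bound, and with it the stated bound on $s_1$.

For a minimizer, $s_1\le V(h')/\|w\|^2$, so $d(s_1)\ge h_1+h_2-C$. Hence $d(s_3)\le C$, and $s_3$ is bounded.

(b) Let $\|h'-h\|_\infty\le1$ and $0<s\le s'\le\min(1,h_j')$. Convexity and (a) give
\begin{equation}\label{eq:lip}
V(h'-se_j)\le V(h')+\frac s{s'}V(h'-s'e_j)\le\Big(1+\frac{Cs}{s'}\Big)V(h').
\end{equation}
Let $\tau$ be small and $\delta=\tau^8$. If $h_2\le\tau$, every matrix feasible for $h^+$ is within $C\sqrt\tau$ of $I$, which suffices. If $h_2>\tau$ and $h_1\ge\tau^4$, apply \eqref{eq:lip} in each coordinate with $s=2\delta$ and $s'=\tau^4$.

Suppose finally that $h_2>\tau$ and $h_1<\tau^4$, and take a minimizer for $h^+$. Its block $\Sigma_{\{1\}}$ is within $C\tau^2$ of $I$. Let $U_1'$ be the normalized component of $U_1$ orthogonal to $U_0$, so that $\|U_1'-U_1\|_{L^2}\le C\tau^2$. Let $U_2'=U_2+(w_1/w_2)(U_1-U_1')$. Passing to $(U_0,U_1',U_2')$ preserves the objective and the conditional variance in \eqref{eq:chain}. By (a), it changes $\E U_2^2$ by at most $C\tau^2$. Thus $V(0,h_2+C\tau^2)\le V(h^+)$. Now \eqref{eq:lip} with $s'=\tau$ gives $V(h^-)\le V(0,h_2-\delta)\le(1+C\tau)V(h^+)$.
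\end{proof}

Fix $\epsilon\in(0,1)$ and take $\delta$ from Lemma~\ref{lem:V}(b). For $x=(x_0,x_1,x_2)\in(\R^n)^3$, let $\hat\Sigma_{ij}=\langle x_i,x_j\rangle/n$. Given $\Sigma$, let $L_J$ be the density of $N(0,\Sigma_J)^{\otimes n}$ with respect to the standard Gaussian law. It is a function of $x_0$ and $(x_j)_{j\in J}$, and
\begin{equation}\label{eq:L}
\tfrac1n\log L_J=\D(\Sigma_J)+\tfrac12\tr\big((I-\Sigma_J^{-1})(\hat\Sigma_J-\Sigma_J)\big).
\end{equation}

\subsection{The Lower Bound}
Let $\Sigma$ be a minimizer for $h^+$. The identity matrix is strictly feasible. So there are multipliers $\lambda_J\ge0$ and $\nu\in\R$ with
\begin{equation}\label{eq:kkt}
ww^T+\tfrac12\sum_J\lambda_J(I-\Sigma_J^{-1})=\nu e_0e_0^T,\qquad \lambda_J\big(\D(\Sigma_J)-h_J^+\big)=0,
\end{equation}
where each $I-\Sigma_J^{-1}$ is padded with zeros. Duality also gives
\begin{equation}\label{eq:sens}
V(h')\ge V(h^+)+\sum_J\lambda_J(h_J^+-h'_J)\qquad\text{for all }h'\ge0.
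\end{equation}
Taking $h'=h$ shows that $\sum_J\lambda_J\le CV(h^+)/\delta$. Pairing the first equation of \eqref{eq:kkt} with $\Sigma$ then shows that $|\nu|\le CV(h^+)/\delta$. Pairing it with $\hat\Sigma-\Sigma$ and using \eqref{eq:L} gives, for every $x$,
\begin{equation}\label{eq:id}
\frac1n\Big\|\sum_{i=0}^2w_ix_i\Big\|^2=V(h^+)+\sum_J\lambda_J\Big(h_J^+-\frac1n\log L_J\Big)+\nu\Big(\frac{\|x_0\|^2}{n}-1\Big).
\end{equation}
Apply this to the triples in \eqref{eq:dec}. For each $J$ there are $e^{nh_J}$ choices of $(S_j)_{j\in J}$, and $\E L_J=1$ for each choice. By Markov's inequality, with probability at least $1-3e^{-\delta n}$ every summand of the middle term is nonnegative for all $\beta$. The last term is w.o.p.\ at least $-\epsilon V(h^+)$. Hence w.o.p.
\[
\phi_2(\ell)^2\ge(1-\epsilon)V(h^+)\ge(1-\epsilon)^2\Gamma_\ell^2 .
\]
This is the lower bound in (b). With Lemma~\ref{lem:V}(a), it also gives the lower bound in (a).

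\subsection{The Upper Bound}
Now let $\Sigma$ be a minimizer for $h^-$, and let $\mu=N(0,\Sigma)^{\otimes n}$. Let $T$ be the set of $x$ such that
\[
\log L_J\le n(h_J^-+\delta/4)\ \text{ for all }J,\qquad x_1,x_2\in\mathbb B_{K_1},\qquad \Big\|\sum_iw_ix_i\Big\|^2\le(1+\epsilon)nV(h^-).
\]
Here $K_1$ is large in terms of $K$. Under $\mu$, a row $y$ of $x$ has bounded covariance by Lemma~\ref{lem:V}(a). The quadratic forms in $y$ given by $\Sigma_J^{-1}$ and by $ww^T/V(h^-)$ are chi-squared with at most three degrees of freedom. So \eqref{eq:L} and Bernstein's inequality give $\mu(T)\ge1-Ce^{-cn}$, however close to singular $\Sigma$ is.

We first treat independent vectors, by a weighted form of the mutual covering argument of \cite{EM81}. Let $J_0=\{j:h_j\le\delta\}$. Then $h^-_{J_0}=0$, so $L_{J_0}=1$. Put $M_j=1$ for $j\in J_0$, and $M_j=\lfloor e^{n(h_j-\delta/2)}\rfloor$ otherwise. Take independent standard Gaussian vectors $g_{j,s}$, $1\le s\le M_j$, and let
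\[
Z=\frac1{M_1M_2}\sum_{s,t}(L_{\{1,2\}}\mathbf 1_T)(g_0,g_{1,s},g_{2,t}),\qquad\text{so that }\E Z=\mu(T).
\]
Consider two summands whose indices agree exactly in the coordinates $J$. Necessarily $J\supseteq J_0$. Given the shared vectors, the summands are independent. Each has conditional mean at most $L_J\mathbf 1\{\log L_J\le n(h_J^-+\delta/4)\}$. So the expectation of their product is at most $e^{n(h_J^-+\delta/4)}$, and it is at most $1$ if $J=J_0$. For $J\ne J_0$, the fraction of such pairs is at most $\prod_{j\in J}M_j^{-1}\le4e^{-n(h_J^-+\delta/2)}$. Thus $\E Z^2\le1+12e^{-\delta n/4}$. Since $\pr(Z>0)\ge(\E Z)^2/\E Z^2$, w.o.p.\ some triple $(g_0,g_{1,s},g_{2,t})$ lies in $T$.

Next we pass to subset sums. If $\eta$ is small, then for $j=1,2$ and every Borel $A\subseteq\mathbb B_{K_1}$,
\begin{equation}\label{eq:replace}
\pr\big(G^{(j)}_S\in A\text{ for some }S\big)\ge\pr\big(g_{j,s}\in A\text{ for some }s\big)-Ce^{-cn}.
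\end{equation}
For $j\in J_0$ this is trivial. For $j\notin J_0$ there are two possibilities. If $e^{nh_j}\gamma(A)\ge e^{\delta n/4}$, Theorem~\ref{thm:hit} applies. If not, the probability on the right is at most $e^{-\delta n/4}$.

Condition on $g_0$ and $(g_{1,s})$, and apply \eqref{eq:replace} with $j=2$ and $A=\{y:(g_0,g_{1,s},y)\in T\text{ for some }s\}$. Then condition on $g_0$ and $G^{(2)}$, and do the same with $j=1$. We conclude that w.o.p.\ some triple in \eqref{eq:dec} lies in $T$. Therefore
\[
\phi_2(\ell)^2\le(1+\epsilon)V(h^-)\le(1+\epsilon)^2\Gamma_\ell^2 ,
\]
which completes (b).

For the upper bound in (a), let $\eta=\eta(K,1/2)$. If $\Delta_\ell\le\eta$, use (b) and Lemma~\ref{lem:V}(a). Otherwise note that $\Delta(n,m_j,\ell)>\eta$ implies $h_j\le m_j/n\le1/\eta$. If this happens for $j=2$, then $h_1+h_2\le2/\eta$. Any fixed feasible $\beta$ has error at most $2\|w\|$ w.o.p., which suffices. If it happens only for $j=1$, repeat the argument above with $(0,h_2)$ in place of $h$. The hypotheses of Lemma~\ref{lem:V} still hold, and now $1\in J_0$. We get $\phi_2(\ell)\le C\|w\|e^{-h_2}\le Ce^{1/\eta}\|w\|e^{-h_1-h_2}$ w.o.p.

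\subsection{The proportional windows}
We prove (c). Let $\Delta(n,m_j,\ell)\ge\eta$, and rescale so that $\|w\|=1$. The constants $c,C,c_2,c_3$ below depend on $K$ and $\eta$, but not on $\delta$. We have $w_0,w_j\ge c$, because $a,b_j\ge\eta\ell$ and $\sigma^2\le K\ell$ before rescaling. We also have $h_j\ge\eta^2\log2$.

Return to the minimizer for $h^+$. Write $V=V(h^+)\le1$ and $t_i=\sum_{J\ni i}\lambda_J$. The $(i,i)$ entry of \eqref{eq:kkt} and Lemma~\ref{lem:V}(a) give
\[
2w_i^2+t_i=\sum_{J\ni i}\lambda_J(\Sigma_J^{-1})_{ii}\le Ct_i/V,\qquad\text{so}\quad t_i\ge cw_i^2V\quad(i=1,2).
\]
Inequality \eqref{eq:sens} at $h'=h^+-(\eta^2\log2)e_j$ gives $t_j\le CV$.

Let $q=(\Sigma w)_0=w_0+w_1\Sigma_{10}+w_2\Sigma_{20}$. Multiply \eqref{eq:kkt} by $\Sigma$ on the right. The $(i,0)$ entry reads $t_i\Sigma_{i0}=-2w_iq$ for $i=1,2$. Hence
\[
q=\frac{w_0}{1+2\sum_{i\ge1:\,w_i>0}w_i^2/t_i}\ge cV,\qquad |\Sigma_{j0}|=\frac{2w_jq}{t_j}\ge c_2>0 .
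\]

This correlation forces an atypical event. Write $G_S^{(j)}=\tilde Xu_S$, where $\tilde X$ is the matrix of centered columns of group $j$. Let $\xi=\tilde X^Tg_0/\|g_0\|$, so that $\|\xi\|^2\sim\chi^2_{m_j-1}$. Since $m_j\le n/\eta$, the event $E=\{\|\xi\|^2\le m_j+c_2^2n/2\}$ holds w.o.p.

Fix $J\ni j$ and sets $(S_i)_{i\in J}$, and tilt the probability measure by $L_J$. The tilt does not affect the restriction of $\tilde X$ to $u_{S_j}^\perp$. Under the tilted measure,
\[
\|\xi\|^2=\frac{\langle G^{(j)}_{S_j},g_0\rangle^2}{\|g_0\|^2}+\chi^2_{m_j-2},
\]
and the first term is at least $3c_2^2n/4$ except with probability $Ce^{-cn}$. It follows that $\E[L_J\mathbf 1_E]\le Ce^{-2c_3n}$ for some $c_3>0$.

By Markov's inequality and a union bound, w.o.p.\ $n^{-1}\log L_J\le h_J-c_3$ for all $J\ni j$ and all choices of sets. So the middle term of \eqref{eq:id} is w.o.p.\ at least $c_3t_j\ge cV$ for all $\beta$. Thus w.o.p.
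\[
\phi_2(\ell)^2\ge(1+c-\epsilon)V(h^+)\ge\frac{1+c-\epsilon}{1+\epsilon}\,\Gamma_\ell^2 .
\]
The constant $c$ does not depend on $\epsilon$, so a small $\epsilon$ proves (c). \qed

\section{The optimization problem $\Phi_2$}\label{sec:phi}

\begin{lemma}\label{lem:Q}
Let $B,t>0$. Over centered Gaussian pairs $(U_0,U)$ with $\E U_0^2=1$ and relative entropy at most $t$,
\begin{equation}\label{eq:dual}
\min\E(\sqrt A\,U_0+\sqrt B\,U)^2=Q(A,B,t)=\max_{\lambda>0}\Big\{\frac{A\lambda}{B+\lambda}+\lambda\log\Big(1+\frac B\lambda\Big)-2\lambda t\Big\}.
\end{equation}
With $v$ as in \eqref{eq:Q}, the optimizers are given by $v=\lambda/(B+\lambda)$ and $U=-(1-v)\sqrt{A/B}\,U_0+\sqrt v\,\xi$, where $\xi$ is an independent standard normal. Moreover $V(0,t)=Q(a+b_1,b_2,t)$ when $b_2>0$.
\end{lemma}
\begin{proof}
Write $U=-sU_0+\sqrt v\,\xi$. The Lagrangian is
\[
(\sqrt A-s\sqrt B)^2+Bv+\lambda(s^2+v-1-\log v-2t).
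\]
It is minimized at $v=\lambda/(B+\lambda)$ and $s=(1-v)\sqrt{A/B}$, and its minimum is the expression in braces. The constraint is tight exactly when $v$ solves \eqref{eq:Q}. This proves \eqref{eq:dual}.

In the program for $V(0,t)$, the pair $(U_0,U_1)$ is standard, and only the constraint $\D(\Sigma)\le t$ remains. Rotate the pair so that its first coordinate is proportional to $w_0U_0+w_1U_1$. The second coordinate does not enter the objective, and making it independent of the rest cannot increase $\D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The last assertion is \eqref{eq:Qlarge}. For the first, we pass to subsequences and treat two cases.

\medskip\noindent\textbf{Case 1:} $\bar h$ is bounded.
Then $k=O(n)$, so $k=o(p)$ and $k/n\le\bar h/\log(p/k)\to0$. Every $\ell$ is admissible with a common $K$, and $\max_\ell\Delta_\ell\to0$. Uniformly in $\ell$, we have $h_1=o(1)$ and $h_2=\ell\bar h/k+o(1)$. Theorem~\ref{thm:main}(b) and Lemmas~\ref{lem:V}(b) and~\ref{lem:Q} now give, simultaneously for $1\le\ell\le k$,
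\[
\phi_2(\ell)^2\sim Q(a+b_1,b_2,\ell\bar h/k)\sim f(\ell),\qquad f(x)=Q(\sigma^2+x,\,x,\,\bar hx/k).
\]
The second equivalence holds because $a+b_1\sim\sigma^2+\ell$ and $b_2\sim\ell$, and the feasible covariances in \eqref{eq:dual} have eigenvalues bounded above and below. For the same reason $f(k)\sim\Lambda^2$. Also $\phi_2(0)\sim\sigma$. So it remains to show that $f(x)\ge\min\{\sigma^2,f(k)\}$ on $(0,k]$.

Let $\lambda$ be the maximizer in \eqref{eq:dual} for $f(x)$, and let $v=\lambda/(x+\lambda)$. Then \eqref{eq:Q} becomes
\[
f(x)=(1-v^2)\lambda+v^2\sigma^2,\qquad \frac{2\bar h}{k}=\frac{\sigma^2-\lambda}{(x+\lambda)^2}+\frac1x\log\Big(1+\frac x\lambda\Big).
\]
If $f(x)<\sigma^2$, then $\lambda<\sigma^2$, and so $2\bar h/k>1/(x+\lambda)$. Differentiating \eqref{eq:dual} at the maximizer gives
\[
f'(x)=\lambda\Big(\frac{\lambda-\sigma^2}{(x+\lambda)^2}+\frac1{x+\lambda}-\frac{2\bar h}k\Big)<0 .
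\]
Once $f$ is below $\sigma^2$, it therefore decreases up to $x=k$, as required.

\medskip\noindent\textbf{Case 2:} $\bar h\to\infty$.
For the lower bound, fix $\epsilon\in(0,1)$ and let $r=(1-\epsilon)\min\{\sigma,\Lambda\}$. We use the notation of Section~\ref{sec:noise} for $k$-subsets of $[p]$. A vector $\beta$ at distance $2\ell$ from $\beta^*$ has correlation $\rho=1-\ell/\bar b$ with it, and $\|Y-X\beta\|^2$ has law $(\sigma^2+2\ell)\chi^2_n$. We bound the expected number of $\beta$ with error at most $r$ in three groups.

First, by Lemma~\ref{lem:comb}(ii), at most $e^{Cn/\bar h}=e^{o(n)}$ vectors have $\ell\le k\bar h^{-4}$. Each has error at most $(1-\epsilon)\sigma$ with probability at most $e^{-cn}$.

Second, consider the vectors with $\ell>k\bar h^{-4}$ and $|\rho|>\bar h^{-1/4}$. We have $\pr(\chi_n^2\le ns)\le(es)^{n/2}$ and $r^2\le Cke^{-2\bar h}$. By Lemma~\ref{lem:comb}(i), the expected number is at most
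\[
2e^{n\bar h-cn\sqrt{\bar h}}\big(C\bar h^4e^{-2\bar h}\big)^{n/2}\to0 .
\]

Third, let $|\rho|\le\bar h^{-1/4}$. Write $Y-X\beta=\sqrt{\bar b}\,(y-G_\beta)$, where $y=G_{\beta^*}+W/\sqrt{\bar b}$. Put $s=1+\sigma^2/\bar b$. Condition on $y$, which satisfies $\|y\|^2=ns+o(n)$ with probability tending to one. Then $G_\beta$ has law $N(\rho y/s,(1-\rho^2/s)I)$. The ball around $y$ of radius $r\sqrt{n/\bar b}=o(\sqrt n)$ has volume at most $(2\pi er^2/\bar b)^{n/2}$. On this ball the density of $G_\beta$ is $(2\pi)^{-n/2}e^{-ns/2+o(n)}$. The conditional expected number is at most
\[
e^{n\bar h+o(n)}\big(r^2e^{1-s}/\bar b\big)^{n/2}\le(1-\epsilon)^ne^{o(n)}\to0 .
\]
This proves the lower bound.

For the upper bound, $\phi_2(0)\sim\sigma$, so it suffices to find $\ell$ with $\phi_2(\ell)\le(1+o(1))\Lambda$. Choose $\ell$ to maximize $h_1+h_2$. This overlap contains at least a fraction $1/(k+1)$ of all vectors. Hence $h_1+h_2=\bar h-o(1)$, and Lemma~\ref{lem:comb}(i) forces $\ell\sim\bar b$. Since $1/m_1+1/m_2=1/\bar b$, we get $B:=b_1+b_2\sim\bar b$ and $a\sim\bar b+\sigma^2$. As $b_2\ge B/2$, this $\ell$ is admissible.

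We may assume that $k/p$ converges. If the limit is $0$, then $\ell/m_1\to1$, $\ell/m_2\to0$ and $b_1/B\to0$. If it is positive, then $n=o(k)$ and $h_1\to\infty$. In both cases $\Delta_\ell\to0$, so $\phi_2(\ell)\sim\Gamma_\ell$.

Let $(U_0,U)$ be optimal for $Q(a,B,h_1+h_2)$, let $\xi'$ be an independent standard normal, and let $\pi_j=b_j/B$. Set
\[
U_1=\sqrt{\pi_1}\,U+\sqrt{\pi_2}\,\xi',\qquad U_2=\sqrt{\pi_2}\,U-\sqrt{\pi_1}\,\xi' .
\]
The objective in \eqref{eq:V} equals $Q(a,B,h_1+h_2)$, which is asymptotic to $\Lambda^2$ by \eqref{eq:Qlarge}. Furthermore,
\[
\D(\Sigma)=h_1+h_2,\qquad \D(\Sigma_{\{j\}})\le C\pi_j+\tfrac12\log\frac1{1-\pi_j}.
\]
We have $\pi_1\le1/2$, and either $\pi_1\to0$ or $h_1\to\infty$. So $\D(\Sigma_{\{1\}})\le h_1+o(1)$. If $\pi_1\ge e^{-h_2}$, then $\D(\Sigma_{\{2\}})\le C+h_2/2\le h_2$ eventually, since $h_2\to\infty$. Otherwise $h_1=o(1)$ by \eqref{eq:rel}, and $\D(\Sigma_{\{2\}})\le\D(\Sigma)=h_2+o(1)$. Thus $\Sigma$ is feasible for $h+o(1)$, and Lemma~\ref{lem:V}(b) gives $\Gamma_\ell\le(1+o(1))\Lambda$.
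\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
At $\ell=k$ we have $b_1=h_1=0$, $a=O(b_2)$, $h_2\to\infty$ and $n/m_2\to0$. By Lemma~\ref{lem:Q} and \eqref{eq:Qlarge}, $\Gamma_k^2\sim b_2e^{a/b_2-1-2h_2}$. By \eqref{eq:dec}, we are counting the vectors $G_S^{(2)}$ in the ball $A$ with center $-\sqrt{a/b_2}\,g_0$ and radius $D\Gamma_k\sqrt{n/b_2}=o(\sqrt n)$. When $\|g_0\|^2=n+o(n)$,
\[
\gamma(A)=\big(eD^2\Gamma_k^2/b_2\big)^{n/2}e^{-na/(2b_2)+o(n)}=D^ne^{-nh_2+o(n)}.
\]
Apply Theorem~\ref{thm:hit} conditionally on $g_0$, with $\epsilon$ arbitrarily small.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:open}
Outside the proportional windows, the subset sums in \eqref{eq:dec} can be replaced by independent vectors without changing the optimal error to first order. In particular, for $k=o(p)$ and $n\asymp k\log p$, the error is given by the scalar equation \eqref{eq:Q}.

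We have not found the constant inside the windows. One of them, $n\asymp k$, is present even for very sparse signals. Variational formulas for the free energy of the Ising perceptron have recently been obtained \cite{Ope26,CM26}. A version with a fixed number of ones and a random target may supply the missing constant.

Three other questions remain. The first is the constant for non-admissible parameters, where the target leaves every ball $\mathbb B_K$. The second is the limit law of the fluctuations of $\phi_2(\ell)$. The third is whether the formulas hold for non-Gaussian designs, for which Theorem~\ref{thm:neeman} is not available.

\end{document}
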